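# Fisher-preconditioned stochastic gradient descent at a zero variance component: odd moments set the rate

Claude

*Autonomous unpublished manuscript*

## Abstract

In latent variable models, the maximum likelihood estimate of a variance component is often zero. The log-likelihood can still have a nondegenerate maximum there, but every individual score vanishes in one direction. We study the Fisher-SGD algorithm of Baey et al. (2023), which inverts the outer product of averaged individual scores, at such a point. If the random effect is symmetric, for instance Gaussian, the algorithm almost surely fails to converge to the maximum. If its first nonzero odd moment has order $r$, then under a nondegeneracy condition the algorithm converges locally, at the exact rate $\gamma_k^{1/(2r)}$ instead of $\gamma_k^{1/2}$, where $\gamma_k$ is the step size. We prove a central limit theorem with explicit variance, and show that the other parameters acquire a bias of order $\gamma_k^{1/r}$.

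## 1 Introduction

Mixed-effects and mixture models are commonly fitted by simulating their latent variables. The Fisher-SGD algorithm of Baey et al. (2023) keeps a running average of the simulated score of each individual. It preconditions the gradient by the outer product of these averages, which is the Fisher information estimate of Delattre and Kuhn (2023). It is thus a stochastic relative of the method of Berndt et al. (1974).

The theory of preconditioned algorithms rests on control of the preconditioner. Baey et al. (2023) assume that its eigenvalues stay away from zero. Leluc and Portier (2023) let them decay, provided that the effective step sizes are square summable, and obtain a central limit theorem when the preconditioner has an invertible limit. Surendran et al. (2024) treat biased gradients under spectral bounds, and An and Huo (2026) study how fast the preconditioner must stabilize for averaging to work. On the negative side, Kunstner et al. (2019) observe that outer product preconditioners produce large steps where individual gradients are small.

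Such control is lost in a very ordinary situation. When the scale of a centred random effect is zero, the corresponding score vanishes whatever the data, and a scale that is truly zero is estimated as zero about half of the time. The statistical consequences are well studied (Rotnitzky et al., 2000; Ekvall and Bottai, 2022; Guédon et al., 2024). To our knowledge, the consequences for Fisher-SGD are not.

The question is specific to this algorithm, because it uses the same step size $\gamma_k$ for the scores and for the parameter. A running average of pure noise has size $\sqrt{\gamma_k}$, and dividing by its square cancels the step size exactly. Do the steps then tend to zero at all?

We show that the answer depends on the odd moments of the random effect. For a symmetric law, the iterates leave a fixed neighbourhood of the maximum infinitely often. For an asymmetric law, the fluctuations of the iterates bias the averaged scores, and this bias reduces the steps. The algorithm settles on an effective step size of order $\gamma_k^{1/r}$. These steps are not square summable and the preconditioner has a singular limit, so none of the results above applies.

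The proofs use the Poisson equation method (Benveniste et al., 1990) and a separation of time scales (Borkar, 1997). They also use an expansion of the stationary bias of a constant step algorithm, in the spirit of Pflug (1986) and Dieuleveut et al. (2020). The new difficulty is that the fast time scale is not prescribed: it is generated by that bias.

Section 2 presents the models. Section 3 recalls the algorithm and states the theorems, Section 4 computes the constants in an example, and Section 5 concludes. All proofs are in the Appendix.

## 2 Maximum likelihood estimation with a zero variance component

### 2.1 Description of the model

The data $y_1,\dots,y_N$ come from independent individuals and are fixed throughout. The parameter is $\theta=(\psi,\lambda)\in\mathbb R^{d-1}\times\mathbb R$, and individual $i$ has latent variable $Z_i=(U_i,X_i)$.

The real variable $X_i$ has a known law $\nu$ with mean $0$, variance $1$ and moments of all orders. The variable $U_i$ collects any other latent quantities. The random effect enters through $\lambda X_i$: the joint density of $y_i$ and $z=(u,x)$, with respect to $\mu(du)\nu(dx)$ for some $\sigma$-finite $\mu$, is
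$$f_i(z;\theta)=L_i(u;\psi,\lambda x)>0 .$$
We write $g_i(\theta)=\int f_i\,d\mu\,d\nu$ and $\ell=N^{-1}\sum_i\log g_i$. The averaged complete score is
$$v(Z;\theta)=(v^\psi,v^\lambda)=\frac1N\sum_i\nabla_\theta\log f_i(Z_i;\theta).$$
If $\mathbb E_\theta$ denotes posterior expectation, Fisher's identity reads $\mathbb E_\theta v=\nabla\ell(\theta)$.

### 2.2 Examples

**Mixed-effects models.** Write the individual parameters as $\beta+\Lambda Z_i$, with $Z_i$ standard Gaussian and $\Lambda$ lower triangular, as in Guédon et al. (2024). Let $\lambda$ be the last diagonal entry of $\Lambda$ and $X_i$ the last coordinate of $Z_i$. Then $\lambda=0$ describes a covariance matrix $\Lambda\Lambda^T$ that has lost one rank.

**Location model.** Let $Y_i=\psi+\lambda X_i+\varepsilon_i$ with $\varepsilon_i\sim\mathcal N(0,1)$. A Gaussian $\nu$ gives the random-effects model of meta-analysis. A two-point $\nu$ gives a two-component Gaussian mixture with known weights.

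### 2.3 The singular maximum

Let $S(\theta)=(A(\theta),s(\theta))$ be the $N\times d$ matrix with rows $N^{-1/2}\nabla\log g_i(\theta)^T$, where $s$ is the last column. At $\lambda=0$, the derivative $\partial_\lambda f_i$ is $x$ times a function of $u$. Since $\nu$ is centred,
$$s(\psi,0)=0\quad\text{for all }\psi. \tag{1}$$
We study a local maximum $\hat\theta=(\hat\psi,0)$ of $\ell$. By (1), the information estimate $S^TS$ is singular at $\hat\theta$, and the Hessian is block diagonal:
$$-\nabla^2\ell(\hat\theta)=\operatorname{diag}(H,h).$$

## 3 Behaviour of the preconditioned algorithm

### 3.1 Description of the algorithm

We consider the decreasing step phase of Fisher-SGD, with exact posterior sampling and $\gamma_k=k^{-\alpha}$, $1/2<\alpha<1$. It starts at a time $n\ge1$ from an arbitrary state $(\theta_n,D_n)$, which accounts for any warm-up.

For $k>n$, draw $Z^k$ from the posterior at $\theta_{k-1}$. Let $v_k=v(Z^k;\theta_{k-1})$, and let $J_k$ have rows $N^{-1/2}\nabla_\theta\log f_i(Z_i^k;\theta_{k-1})^T$. Then set
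$$D_k=(1-\gamma_k)D_{k-1}+\gamma_kJ_k,\qquad I_k=D_k^TD_k,\qquad \theta_k=\theta_{k-1}+\gamma_kI_k^{-1}v_k .$$
If $I_k$ is singular, the run is aborted and does not count as convergent.

Write $D_k=(A_k,\delta_k)$, where $\delta_k$ is the last column, and define
$$G_k=A_k^TA_k,\qquad \kappa_k=G_k^{-1}A_k^T\delta_k,\qquad \rho_k=|\delta_k-A_k\kappa_k|,\qquad \eta_k=\gamma_k/\rho_k^2 .$$
Block elimination gives
$$\lambda_k-\lambda_{k-1}=\eta_k\,(v_k^\lambda-\kappa_k^Tv_k^\psi),\qquad
\psi_k-\psi_{k-1}=\gamma_kG_k^{-1}v_k^\psi-\kappa_k(\lambda_k-\lambda_{k-1}). \tag{2}$$
Thus $\eta_k=\gamma_k(I_k^{-1})_{dd}$ is the effective step size for $\lambda$.

### 3.2 Theoretical results

Our assumptions concern only the model and the data.

**Assumption 3.1.** Each $L_i(u;\cdot,\cdot)$ is smooth. There is a closed ball $\mathcal V$ centred at $\hat\theta$ such that, for all $i$ and all integers $p\ge1$,
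$$\int\sup_{\mathcal V}f_i\;\Big(1+\max_{1\le|j|\le p}\sup_{\mathcal V}|\partial^j_\theta\log f_i|\Big)^p\,d\mu\,d\nu<\infty .$$

**Assumption 3.2.**

1. $\nabla\ell(\hat\theta)=0$ and $\nabla^2\ell(\hat\theta)$ is negative definite.
2. $\hat A=A(\hat\theta)$ has rank $d-1$.
3. $\sigma^2=\operatorname{Var}_{\hat\theta}(v^\lambda)>0$.

Assumption 3.1 holds for the mixed-effects models of Section 2.2 when the errors are Gaussian and the regression function and its derivatives grow polynomially. This includes the logistic growth curve. Assumption 3.2 says that the maximum is nondegenerate, that (1) is the only rank deficiency, and that the simulation noise is present. We set
$$\tau=\sigma^2/(2h).$$

#### 3.2.1 First case: symmetric random effect

**Theorem 3.3.** *Suppose that Assumptions 3.1 and 3.2 hold and that $\nu$ is symmetric. There is $\varepsilon_*>0$ such that, for every starting time and state, almost surely either the run is aborted or*
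$$\limsup_{k\to\infty}|\theta_k-\hat\theta|\ge\varepsilon_* .$$

The proof is in Appendix A.1. Neither a good initialization nor a small initial step restores convergence.

#### 3.2.2 Second case: asymmetric random effect

Suppose now that $\nu$ has a nonzero odd moment, and let $r=2m+1\ge3$ be the order of the first one. With $s_j=\partial_\lambda^js(\hat\theta)/j!$, define
$$b=(r-2)!!\;\tau^m\Big(s_{r-1}+\frac{\partial_\lambda^r\ell(\hat\theta)}{(r-1)!\,h}\,s_1\Big),\qquad
q=\tfrac12\nabla_\psi\partial^2_\lambda\ell(\hat\theta)+\hat A^Ts_1 .$$
Let $\Pi$ be the orthogonal projection of $\mathbb R^N$ onto the orthogonal complement of the columns of $\hat A$.

**Assumption 3.4.** $\Pi b\neq0$.

Section 4 verifies this condition in the location model for almost all data sets with $N>r$. Put
$$\Omega=\{\theta_k\to\hat\theta\},\qquad \bar\eta_k=\big(\gamma_k/|\Pi b|^2\big)^{1/r}.$$

**Theorem 3.5.** *Under Assumptions 3.1, 3.2 and 3.4, for every starting time and state, almost surely on $\Omega$,*
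$$\frac{\eta_k}{\bar\eta_k}\to1,\qquad \frac{\delta_k}{\bar\eta_k^{\,m}}\to b,\qquad \frac{\psi_k-\hat\psi}{\bar\eta_k}\to\tau H^{-1}q .$$
*If $\mathbb P(\Omega)>0$, then under $\mathbb P(\cdot\mid\Omega)$,*
$$\lambda_k/\sqrt{\bar\eta_k}\ \xrightarrow{(d)}\ \mathcal N(0,\tau).$$

As in Pelletier (1998), this statement is conditional on convergence. The next theorem shows that convergence does occur, from an open set of states.

**Theorem 3.6.** *Under the same assumptions, for every $\vartheta\in(0,1)$ there is $\varepsilon>0$ with the following property. Fix a state $(\theta,(A,\delta))$ such that*
$$|\theta-\hat\theta|+\|A-\hat A\|+|\delta|<\varepsilon,\qquad \langle\delta,\Pi b\rangle>\vartheta\,|\delta|\,|\Pi b| .$$
*For all large $n$, the algorithm started from this state at time $n$ satisfies $\mathbb P(\Omega)\ge1-\vartheta$.*

Both proofs are in Appendix A.2.

The exponent has a short heuristic explanation. At a constant step $\eta$, the iterate $\lambda$ fluctuates on the scale $\sqrt\eta$. The first even term of the score has degree $2m$, so the averaged score is about $\eta^mb$. The relation $\eta=\gamma/\rho^2$ then gives $\eta^{2m+1}|\Pi b|^2=\gamma$.

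### 3.3 Practical consequences

Take the recommended value $\alpha=2/3$ and a skewed random effect, so that $r=3$. The error on $\lambda$ is then of order $k^{-1/9}$, against the usual $k^{-1/3}$.

If $q\ne0$, the error on the regular parameter $\psi$ is of order $k^{-2/9}$, and is deterministic to first order. Averaging the iterates does not remove it, but multiplies it by $(1-\alpha/r)^{-1}$.

Theorem 3.3 shows that the preconditioner must be modified when a Gaussian variance component may be estimated as zero. One natural choice is to retain a ridge term after the pre-heating phase.

## 4 Explicit computations in the location model

Let $e_i=y_i-\bar y$ and $\overline{e^j}=N^{-1}\sum_ie_i^j$. At $\hat\theta=(\bar y,0)$, direct differentiation gives
$$H=1,\qquad h=1-\overline{e^2},\qquad \sigma^2=\overline{e^2}/N,\qquad q=\overline{e^3},$$
$$\sqrt N\,\hat A=(e_i)_i,\qquad \sqrt N\,s_1=(e_i^2-1)_i,\qquad \sqrt N\,s_{r-1}=\frac{\mathbb EX^r}{(r-1)!}\big(\mathrm{He}_r(e_i)\big)_i ,$$
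where $\mathrm{He}_r$ is the Hermite polynomial.

Assumption 3.1 holds, and Assumption 3.2 reduces to $0<\overline{e^2}<1$. For $N\ge2$ and data generated with $\lambda=0$, this has probability $\mathbb P(\chi^2_{N-1}<N)>1/2$. When $\nu$ is Gaussian, $\hat\theta$ is then the unique global maximum. So for more than half of such data sets, Fisher-SGD almost surely fails to converge to the maximum likelihood estimate.

In the asymmetric case, $b_i$ is a polynomial of exact degree $r$ in $e_i$. Assumption 3.4 therefore holds as soon as the data take more than $r$ distinct values. In particular, a two-component mixture with unequal weights has the rate $\gamma_k^{1/6}$, while the mixture with equal weights falls under Theorem 3.3.

Every odd $r\ge3$ occurs. It suffices to give $\nu$ a density proportional to $1+\frac12P_r(x/\sqrt3)$ on $[-\sqrt3,\sqrt3]$, where $P_r$ is the Legendre polynomial.

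## 5 Conclusion

At a zero variance component, Fisher-SGD selects its own step size. The resulting rates are $\gamma_k^{1/6},\gamma_k^{1/10},\gamma_k^{1/14},\dots$, according to the first nonzero odd moment of the random effect, and convergence is lost under symmetry.

The results concern exact posterior sampling, one vanishing scale, and standardized latent variables. They do not conflict with the experiments of Baey et al. (2023), which use unstandardized latent variables and a positive definite covariance. We leave open MCMC sampling, several vanishing scales, and global convergence in the asymmetric case.

## Appendix A. Proofs of the theorems

The letters $C,c$ denote positive constants, and $(\mathcal F_k)$ is the filtration of the algorithm. A *noise* is a martingale difference sequence such that $\mathbb E[|\xi_k|^p\mid\mathcal F_{k-1}]\le C_p$ for all $p$. The symbol $\xi_k$ denotes a noise, which may change between formulas. We use two elementary facts.

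**Moment inequality.** Let $u'=u+\beta(F+\xi)$, where $\xi$ is centred with bounded moments. Suppose that $|F|\le C(1+|u|)$ and $\langle u,F\rangle\le-c|u|^2+e|u|$ for some Euclidean structure. A second order expansion and Young's inequality give, for each integer $p\geq 1$ and small $\beta$,
$$\mathbb E|u'|^{2p}\le(1-c\beta)|u|^{2p}+C_p\,\beta\,(e^{2p}+\beta^p). \tag{3}$$

**Linear recursions.** Let $\beta_k$ be proportional to $k^{-a}$ with $0<a<1$, and let $\langle u,Mu\rangle\ge c|u|^2$. Define $\Xi_n=0$ and $\Xi_k=(\mathrm{Id}-\beta_kM)\Xi_{k-1}+\beta_k\xi_k$. Since $\beta_{k-1}/\beta_k=1+o(\beta_k)$, (3) gives
$$\mathbb E|\Xi_k|^{2p}\le C_p\beta_k^p\quad\text{uniformly in }n. \tag{4}$$
By Borel–Cantelli, $\Xi_k=o(\beta_k^{a'})$ almost surely for $0\le a'<1/2$. Subtracting $\Xi_k$ shows that, almost surely,
$$u_k=(\mathrm{Id}-\beta_kM)u_{k-1}+\beta_k\{\xi_k+o(|u_{k-1}|)+O(\beta_k^{a'})\}\ \Longrightarrow\ u_k=O(\beta_k^{a'}), \tag{5}$$
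and likewise with $o(\beta_k^{a'})$ on both sides.

**Localization.** Put $\hat G=\hat A^T\hat A$ and
$$\epsilon_k=|\theta_k-\hat\theta|+\|A_k-\hat A\|+|\delta_k|+\sqrt{\eta_k},$$
with $\epsilon_k=\eta_k=\infty$ if $I_k$ is singular or the run has been aborted. Let $\mathcal G_k=\{\epsilon_k\le\varepsilon_1\}$ for a small constant $\varepsilon_1$. We call step $k$ *regular* on $\mathcal G_{k-1}\cap\mathcal G_k$. Set $W_k=1+\|J_k\|$ on $\mathcal G_{k-1}$ and $W_k=1$ elsewhere, so that $W_k$ has bounded conditional moments.

*In formulas describing step $k$, state variables without an index are taken at time $k-1$.*

The theorems rest on three lemmas, which are proved in Section A.3.

**Lemma A.1.** *For $\phi(\theta)=s(\theta)$ or $\phi(\theta)=\lambda^2$, there are a function $B_\phi(\eta,\psi)$ and adapted variables $R^\phi_k$, with $\gamma_k|R_k^\phi|\le C|\delta_k|^2$ on $\mathcal G_k$, such that the following holds. Put*
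$$\tilde\delta_k=\delta_k+\gamma_kR^s_k,\qquad \tilde\psi_k=\psi_k-\hat\psi+\kappa_k\lambda_k .$$
*Then $|\tilde\delta_k-\delta_k|\le|\delta_k|/2$ on $\mathcal G_k$, and at regular steps*
$$\lambda_k=\lambda+\eta\{\partial_\lambda\ell(\theta)+\xi_k+O(\epsilon|\delta|)\}, \tag{6}$$
$$\phi(\theta)=B_\phi(\eta,\psi)+R^\phi_{k-1}-R^\phi_k+\xi_k+O(\epsilon|\delta|), \tag{7}$$
$$\tilde\delta_k=(1-\gamma_k)\tilde\delta+\gamma_k\{B_s(\eta,\psi)+\xi_k+O(\epsilon|\delta|)\}, \tag{8}$$
$$\tilde\psi_k=\tilde\psi+\gamma_k\big\{\hat G^{-1}(-H\tilde\psi+\lambda^2q)+\xi_k+O\big(\epsilon(|\tilde\psi|+\lambda^2+|\delta|)\big)\big\}. \tag{9}$$
*The $O$ terms are $\mathcal F_{k-1}$-measurable, and their bounds hold on $\mathcal G_{k-1}$ with deterministic constants. On $\mathcal G_{k-1}$, the noise in (6) has conditional variance $\sigma^2+O(\epsilon)$.*

**Lemma A.2.** *If $\nu$ is symmetric, then $B_s=0$. In the asymmetric case, with $e=\sqrt\eta+|\psi-\hat\psi|$,*
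$$B_s(\eta,\psi)=\eta^m(b+O(e)),\qquad B_{\lambda^2}(\eta,\psi)=\eta(\tau+O(e)).$$

**Lemma A.3.** *For every $\varepsilon>0$ there is $\varepsilon'>0$, independent of the starting time and state, such that almost surely, on runs that are not aborted, $\limsup|\theta_k-\hat\theta|\le\varepsilon'$ implies $\limsup\epsilon_k<\varepsilon$.*

### A.1 First setting: symmetric random effect

**Proof of Theorem 3.3.** Take $\varepsilon\le\varepsilon_1$ so small that the $O$ term in (8) is at most $|\tilde\delta|/2$ when $\epsilon\le\varepsilon$. Fix $n'\ge n$, and put
$$\mathcal E_k=\{\epsilon_j\le\varepsilon\text{ for }n'\le j\le k\},\qquad u_k=\mathbb E\big[|\tilde\delta_k|^2\mathbf 1_{\mathcal E_k}\big].$$
Substitute (8), in which $B_s=0$, and then enlarge $\mathcal E_k$ to $\mathcal E_{k-1}$. This gives
$$u_k\le(1-\gamma_k/2)u_{k-1}+C_1\gamma_k^2\,\mathbb P(\mathcal E_{k-1}),$$
with $C_1$ independent of $\varepsilon$ and $n'$. Hence $\limsup u_k/\gamma_k\le2C_1\mathbb P(\mathcal E_\infty)$.

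On $\mathcal E_k$ we also have
$$|\tilde\delta_k|^2\ge\frac{\rho_k^2}4=\frac{\gamma_k}{4\eta_k}\ge\frac{\gamma_k}{4\varepsilon^2}.$$
Therefore $\mathbb P(\mathcal E_\infty)\le8C_1\varepsilon^2\,\mathbb P(\mathcal E_\infty)$. If $8C_1\varepsilon^2<1$, then $\mathbb P(\mathcal E_\infty)=0$ for every $n'$, so $\limsup\epsilon_k\ge\varepsilon$ almost surely. Lemma A.3 gives the result with $\varepsilon_*=\varepsilon'$. ∎

### A.2 Second setting: asymmetric random effect

Let $\Xi_n=0$ and $\Xi_k=(1-\gamma_k)\Xi_{k-1}+\gamma_k\xi_k$, with the noise of (8). Define
$$\bar\delta_k=\bar\eta_k^{\,m},\qquad \chi_k=\frac{\tilde\delta_k-\Xi_k}{\bar\delta_k},\qquad w_k=\Big(\frac{\eta_k}{\bar\eta_k}\Big)^m,\qquad \epsilon_k'=\epsilon_k+\frac{|\Xi_k|}{\bar\delta_k}+k^{\alpha-1}.$$
We have $\bar\delta_{k-1}/\bar\delta_k=1+O(\gamma_kk^{\alpha-1})$. So (8) and Lemma A.2 give, at regular steps,
$$\chi_k=(1-\gamma_k)\chi+\gamma_kw\,b+O\big(\gamma_k\epsilon'(1+|\chi|+w)\big). \tag{10}$$
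By the definition of $\bar\eta_k$, we have $w_k^{-1/(2m)}=\rho_k/(|\Pi b|\bar\delta_k)$. On $\mathcal G_k$, we have $\rho_k=|\Pi\tilde\delta_k|+O(\epsilon_k|\tilde\delta_k|)$, and hence
$$w_k^{-1/(2m)}=|\Pi\chi_k|/|\Pi b|+O\big(\epsilon_k'(1+|\chi_k|)\big). \tag{11}$$
Decompose $\chi_k=t_kb+\chi_k^\perp$, where $t_k=\langle\chi_k,\Pi b\rangle/|\Pi b|^2$. Then $|\Pi\chi_k|\ge|t_k||\Pi b|$.

**Proof of Theorem 3.5.** We work on $\Omega$. By Lemma A.3, (4) and the inequality $m/r<1/2$, we have $\epsilon_k'\to0$ almost surely. In particular, all late steps are regular. Also $\gamma_kw_{k-1}\le\gamma_k/\bar\delta_{k-1}\to0$, so that $\chi_k-\chi_{k-1}=o(1+|\chi_{k-1}|)$.

*Step 1: $\chi_k$ is bounded.* For fixed $a\in(0,1]$, let $Q^a_k=|\chi_k^\perp|-at_k$. In (10), the terms proportional to $w$ eventually make a negative contribution to $Q_k^a$. Thus
$$Q_k^a\le(1-\gamma_k)Q^a+\gamma_k\,o(1+|\chi|). \tag{12}$$
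Let $V_k=\max(Q_k^1,t_k)$. Since $|t_k|\le V_k$ and $|\chi_k^\perp|\le2V_k$, this quantity is comparable to $|\chi_k|$.

Suppose that $k$ is large and $V=V_{k-1}\ge5$. By (12), $Q_k^1\le(1-\gamma_k/2)V$. For $t_k$ there are two cases.

- If $t\le V/2$, then $t_k\le V/2+o(V)$.
- If $t>V/2$, then $w\le1$ by (11), and $t_k\le(1-\gamma_k)V+\gamma_k(1+o(V))$.

In both cases $V_k\le(1-\gamma_k/2)V$. If instead $V<5$, then $V_k\le6$. Hence $\chi_k$ is bounded.

*Step 2: $\chi_k\to b$.* Now (12) gives $\limsup Q_k^a\le0$ for every $a$. Hence $\chi_k^\perp\to0$ and $\liminf t_k\ge0$, and (11) becomes $w_k^{-1/(2m)}=t_k+o(1)$.

Fix $a\in(0,1)$ and let $k$ be large. If $t\le1-a$, then $w\ge1$ and $t_k-t\ge a\gamma_k/2$. If $t\ge1+a$, then $w\le1$ and $t_k-t\le-a\gamma_k/2$. The increments of $t_k$ tend to zero and $\sum\gamma_k=\infty$, so $t_k\to1$ and $w_k\to1$. This proves the first two limits.

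*Step 3: the central limit theorem.* By (1), $\partial_\lambda\ell(\theta)=-(h+O(\epsilon))\lambda$. Since $|\delta_k|=O(\bar\eta_k)$, equation (6) eventually reads
$$\lambda_k=(1-h\bar\eta_k)\lambda+\bar\eta_k\{\xi_k'+o(|\lambda|)+o(\bar\eta_k)\}, \tag{13}$$
where $\xi_k'=\min(\eta_{k-1}/\bar\eta_k,2)\,\xi_k$. This is a noise whose conditional variance tends to $\sigma^2$ on $\Omega$.

Starting from zero at a large deterministic time, define
$$\lambda^{\rm lin}_k=(1-h\bar\eta_k)\lambda^{\rm lin}_{k-1}+\bar\eta_k\xi_k',\qquad
\Sigma_k=(1-h\bar\eta_k/2)\Sigma_{k-1}+\bar\eta_k(|\lambda^{\rm lin}_{k-1}|+\bar\eta_k).$$
Initial conditions in these recursions are forgotten faster than any power of $k$. Subtracting from (13) therefore gives $\lambda_k-\lambda_k^{\rm lin}=o(\Sigma_k)$ on $\Omega$. By (4), $\mathbb E\Sigma_k=O(\sqrt{\bar\eta_k})$, so it suffices to treat $\lambda_k^{\rm lin}$.

Write $\lambda_k^{\rm lin}/\sqrt{\bar\eta_k}=\sum_jc_{jk}\xi_j'$. The deterministic weights satisfy
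$$\sum_jc_{jk}^2\to\frac1{2h},\qquad \max_j|c_{jk}|\to0,\qquad \sum_{j\le k/2}c_{jk}^2\to0 .$$
Choose $\Omega_k\in\mathcal F_{\lfloor k/2\rfloor}$ with $\mathbb P(\Omega_k\triangle\Omega)\to0$. Under $\mathbb P(\cdot\mid\Omega_k)$, the terms with $j>k/2$ form a martingale difference array. The sum of its conditional variances tends to $\tau$ in probability, and the sum of its fourth moments tends to zero. These two conditions imply convergence to $\mathcal N(0,\tau)$ (Hall and Heyde, 1980, Corollary 3.1, with constant limiting variance). Finally, $\mathbb P(\cdot\mid\Omega_k)\to\mathbb P(\cdot\mid\Omega)$ in total variation.

*Step 4: the regular parameters.* Apply (5) successively to (13), to (9) in the inner product defined by $\hat G$, and to the recursion for $A_k$. This gives
$$\lambda_k=O(\bar\eta_k^{2/5}),\qquad \tilde\psi_k=O(\bar\eta_k^{4/5}),\qquad \epsilon_k=O(\bar\eta_k^{2/5}).$$
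The $O$ term in (9) is therefore $o(\bar\eta_k)$. Substitute (7), with $\phi=\lambda^2$, into (9), and set
$$u_k=\tilde\psi_k+\gamma_kR_k^{\lambda^2}\hat G^{-1}q-\tau\bar\eta_kH^{-1}q .$$
We have $|\gamma_k-\gamma_{k-1}|\le\gamma_k\gamma_{k-1}$, $\gamma_kR_k^{\lambda^2}=O(\bar\eta_k^2)$ and $\bar\eta_k-\bar\eta_{k-1}=o(\gamma_k\bar\eta_k)$. With Lemma A.2, these yield
$$u_k=(\mathrm{Id}-\gamma_k\hat G^{-1}H)u_{k-1}+\gamma_k\{\xi_k+o(\bar\eta_k)\}.$$
As $1/r<1/2$, (5) gives $u_k=o(\bar\eta_k)$. Since also $\kappa_k\lambda_k=o(\bar\eta_k)$, the third limit follows. ∎

**Proof of Theorem 3.6.** Constants may depend on $\vartheta$. We choose successively a small threshold $\varepsilon_2\le\varepsilon_1/2$, a small $\varepsilon$, and a large $n$.

*Step 1: stopping.* Initially, $\rho_n>0$ does not depend on $n$, and $\tilde\delta_n=\delta_n+O(|\delta_n|^2)$. So for large $n$ we have $\eta_n\le\bar\eta_n$, $1\le t_n\le n$ and $|\chi_n^\perp|\le Mt_n$, where $M=M(\vartheta)\geq 1$. Put
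$$M'=1+\frac{3M}{|\Pi b|},\qquad t_*=\frac1{4M'},\qquad \mathcal C=\{t\ge t_*,\ |\chi^\perp|\le3Mt\}.$$
If $\chi\in\mathcal C$ and $\epsilon'\le2\varepsilon_2$, then (11) gives
$$t/2\le w^{-1/(2m)}\le2M't. \tag{14}$$

Fix $0<\iota<\min(1-\alpha,\alpha/(2r))$. Let $T_0$ be the first $k>n$ such that $W_k>k^\iota$ or $|\Xi_k|>k^{-\iota}\bar\delta_k$. By (4) and a union bound, $\mathbb P(T_0<\infty)\to0$ as $n\to\infty$. Let $T$ be the first $k$ such that $\epsilon_k>\varepsilon_2$ or $\chi_k\notin\mathcal C$. Then $T>n$. Put $\mathcal E_k=\{k\le T,\ k<T_0\}$.

On $\mathcal E_k$ with $k>n$, (14) holds at time $k-1$. Hence
$$\eta\le C\bar\eta_k,\qquad \rho\ge c\bar\delta_k,\qquad |\delta|\le C\rho .$$
Moreover $\|D_k-D_{k-1}\|\le C\gamma_kk^\iota=o(\bar\delta_k)$. It follows that $\eta_k\le2\eta$ and $|\theta_k-\theta|\le C\bar\eta_kk^\iota=o(1)$. Thus step $k$ is regular, even when $k=T$.

*Step 2: $\epsilon_k$ stays small.* Fix an integer $p\ge2r/\alpha$ and let
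$$V_k=\big\{\lambda_k^{2p}+(\tilde\psi_k^T\hat G\tilde\psi_k)^p+|\tilde\delta_k|^{2p}+c_1\|A_k-\hat A\|^{2p}\big\}\mathbf 1_{\mathcal E_k}.$$
On $\mathcal E_k$ we have $\epsilon_k^{2p}\le C(V_k+k^{-2})$. We apply (3) to each term.

- In (6), $\beta=\eta\ge\gamma_k$ and $e=C\epsilon|\delta|$. Since $\eta|\delta|^2\le C\gamma_k$, we get $\beta e^{2p}\le C\gamma_k\epsilon^{4p-2}$.
- In (8) and (9), $\beta=\gamma_k$ and $e=C\epsilon^2$.
- For $A_k-\hat A$, $\beta=\gamma_k$ and $e=C(|\lambda|+|\tilde\psi|)$.

Choosing first $c_1$ and then $\varepsilon_2$ small, we obtain
$$\mathbb E[V_k\mid\mathcal F_{k-1}]\le(1-c\gamma_k)V_{k-1}+Ck^{-2}.$$
So $V_k+C\sum_{j>k}j^{-2}$ is a nonnegative supermartingale whose mean tends to zero. Consequently $V_k\to0$ almost surely, and the maximal inequality gives
$$\mathbb P\big(\exists k:\ \mathcal E_k\text{ holds and }\epsilon_k>\varepsilon_2\big)\le C\varepsilon_2^{-2p}(\varepsilon^{2p}+1/n). \tag{15}$$
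With $\Gamma_k=\sum_{n<j\le k}\gamma_j$, we also get
$$\mathbb E[\epsilon_k\mathbf 1_{\mathcal E_k}]\le C\varepsilon\exp(-c\Gamma_k)+Cn^{-1/(2p)}.$$
Let $n_1$ be the first index with $\Gamma_{n_1}\ge2\log n$. Then, as $n\to\infty$,
$$\mathbb E\sum_{n<k\le n_1}\gamma_k\epsilon'_{k-1}\mathbf 1_{\mathcal E_k}\le C\varepsilon+o(1). \tag{16}$$

*Step 3: $\chi_k$ stays in $\mathcal C$.* On $\mathcal E_k$ we have $1+|\chi|+w\le Ct$. With $\varrho_k=|\chi_k^\perp|/t_k$, equation (10) gives
$$\frac{t_k}t=1+\gamma_k\Big(\frac wt-1+O(\epsilon')\Big),\qquad
\varrho_k\le\Big(1-\frac{\gamma_kw}{2t}\Big)\varrho+C_2\gamma_k\epsilon' .$$
By (14), $w/t\ge2$ when $t\le2t_*$, and $w/t\le1/16$ when $t\ge4$. Hence
$$t_*\le t_k\le\max\{5,(1-\gamma_k/2)t\}.$$
In particular $t_k\le5$ for $k\ge n_1$.

By (16) and Markov's inequality, the sum in (16) is at most $M/C_2$ outside an event of probability $C\varepsilon+o(1)$. In that case $\varrho_k\le2M$ up to time $n_1$. After $n_1$, (14) gives $w/t\ge c$, so
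$$\varrho_k\le(1-c\gamma_k)\varrho+2C_2\gamma_k\varepsilon_2 .$$
For small $\varepsilon_2$, the bound $\varrho_k\le 2M$ therefore persists.

Together with (15), this shows that $T=T_0=\infty$ with probability at least $1-\vartheta$. On that event, $V_k\to0$ implies $\theta_k\to\hat\theta$. ∎

### A.3 Proofs of the lemmas

We first study the update of $\lambda$ with $\eta$ and $\psi$ frozen. Fix a small $\varepsilon_0$, and let $0<\eta\le\varepsilon_0$, $|\psi-\hat\psi|\le\varepsilon_0$ and $\mathcal I=[-\varepsilon_0,\varepsilon_0]$. In the next two proofs, $v$ stands for $v^\lambda$ and primes denote derivatives in $\lambda$. We may assume that $\ell''\le-h/2$ on this region. For $\lambda\in\mathcal I$, define
$$P\varphi(\lambda)=\mathbb E_{\psi,\lambda}\,\varphi(\lambda+\eta v).$$

**Lemma A.4.** *Let $\phi$ be smooth on $\mathcal V$. There are a constant $B_\phi(\eta,\psi)$ and a function $\hat\phi=\hat\phi_{\eta,\psi}\in C^1(\mathbb R)$, with $\hat\phi(0)=0$, such that*
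$$\hat\phi-P\hat\phi=\phi(\psi,\cdot)-B_\phi(\eta,\psi)\quad\text{on }\mathcal I. \tag{17}$$
*The derivative $\omega_{\eta,\psi}=\hat\phi'$ satisfies*
$$\|\omega_{\eta,\psi}\|_\infty+\operatorname{Lip}\omega_{\eta,\psi}\le\frac C\eta,\qquad
\|\omega_{\eta,\psi}-\omega_{\eta^\dagger,\psi^\dagger}\|_\infty\le C\Big(\Big|\frac1\eta-\frac1{\eta^\dagger}\Big|+\frac{|\psi-\psi^\dagger|}\eta\Big). \tag{18}$$
*If $\nu$ is symmetric and $\phi$ is odd in $\lambda$, then $B_\phi=0$.*

**Proof.** Let $\zeta=v-\ell'$. The $\lambda$-derivative of the log posterior density is $N\zeta$, which gives the identity of Louis (1982):
$$\mathbb Ev'+N\mathbb E\zeta^2=\ell''.$$
Suppose that $\omega=\varphi'$ is bounded and continuous. Differentiate $P\varphi$, and use $\mathbb E\zeta=0$ to subtract $\varphi(\lambda+\eta\ell')$ in the term coming from the density. This gives $(P\varphi)'=\mathcal T\omega$ on $\mathcal I$, where
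$$\mathcal T\omega(\lambda)=\mathbb E\Big[(1+\eta v')\,\omega(\lambda+\eta v)+\eta N\zeta^2\int_0^1\omega(\lambda+\eta\ell'+t\eta\zeta)\,dt\Big].$$
For $\lambda\notin\mathcal I$, define $\mathcal T\omega(\lambda)$ by the same formula, with the posterior and $v,v',\ell',\zeta$ evaluated at the nearest endpoint of $\mathcal I$. The function $\mathcal T\omega$ is then continuous on $\mathbb R$.

*Contraction.* Since $|1+y|\le1+y+y^2/2$, Louis' identity gives
$$\|\mathcal T\omega\|_\infty\le(1-\eta h/2+C\eta^2)\|\omega\|_\infty\le(1-c\eta)\|\omega\|_\infty .$$
Next let $\omega$ be $C^1$ with bounded derivative, and differentiate $\mathcal T\omega$ on $\mathcal I$. The main terms are
$$\mathbb E[(1+\eta v')^2\omega'(\lambda+\eta v)],\qquad \mathbb E[N\zeta\,\omega(\lambda+\eta v)],\qquad \eta N\,\mathbb E\Big[\zeta^2\!\int_0^1\omega'(\lambda+\eta\ell'+t\eta\zeta)\,dt\Big].$$
The second is at most $\eta N\mathbb E\zeta^2\|\omega'\|_\infty$, by the same centring as before. All other terms are $O(\eta\|\omega\|_\infty+\eta^2\|\omega'\|_\infty)$. So on $\mathcal I$,
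$$|(\mathcal T\omega)'|\le(1+2\eta\ell''+C\eta^2)\|\omega'\|_\infty+C\eta\|\omega\|_\infty .$$
Outside $\mathcal I$, we have $(\mathcal T\omega)'=\mathcal T\omega'$. By mollification, every bounded Lipschitz $\omega$ thus satisfies
$$\operatorname{Lip}(\mathcal T\omega)\le(1-c\eta)\operatorname{Lip}\omega+C\eta\|\omega\|_\infty .$$

*Construction.* Extend $\phi'$ by constants outside $\mathcal I$, and set
$$\omega_{\eta,\psi}=\sum_{j\ge0}\mathcal T^j\phi',\qquad \hat\phi(\lambda)=\int_0^\lambda\omega_{\eta,\psi}.$$
The two contraction estimates give the first bound in (18). The derivative of $\hat\phi-P\hat\phi-\phi$ vanishes on $\mathcal I$, which defines $B_\phi$ and proves (17).

*Dependence on the parameters.* Write $\|\omega\|_L=\|\omega\|_\infty+\operatorname{Lip}\omega$. For smooth $\omega$, direct differentiation gives
$$\|\partial_\eta\mathcal T\omega\|_\infty\le C\|\omega\|_L,\qquad \|\nabla_\psi\mathcal T\omega\|_\infty\le C\eta\|\omega\|_L .$$
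In the second bound, the only term without an explicit factor $\eta$ is the expectation of $\omega(\lambda+\eta v)$ times the $\psi$-gradient of the log posterior density. That gradient is centred, so we may subtract $\omega(\lambda)$. By mollification again,
$$\|(\mathcal T-\mathcal T^\dagger)\omega\|_\infty\le C\big(|\eta-\eta^\dagger|+\eta^\dagger|\psi-\psi^\dagger|\big)\|\omega\|_L ,$$
where daggers refer to $(\eta^\dagger,\psi^\dagger)$. The second bound in (18) now follows from the identity
$$(\mathrm{Id}-\mathcal T)(\omega_{\eta,\psi}-\omega^\dagger)=(\mathcal T-\mathcal T^\dagger)\omega^\dagger+\phi'-\phi'^\dagger .$$

*Symmetry.* If $\nu$ is symmetric, the map $(\lambda,x)\mapsto(-\lambda,-x)$ preserves the posterior and $v'$, and changes the signs of $v$ and $\ell'$. So $\mathcal T$ preserves even functions, and $\hat\phi$ is odd when $\phi$ is odd. At $\lambda=0$ the law of $v$ is symmetric, and (17) gives $B_\phi=0$. ∎

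**Proof of Lemma A.2.** If $\nu$ is symmetric, then $s$ is odd in $\lambda$ and Lemma A.4 applies. We turn to the asymmetric case.

*An almost invariant law.* The chain that moves from $\lambda$ to the projection of $\lambda+\eta v$ on $\mathcal I$ is Feller on a compact set, so it has an invariant probability $\pi$. Projection decreases $|\lambda|$, and $\lambda\ell'\le-h\lambda^2/2$ by (1). Hence (3) gives $\pi(\lambda^{2p})\le C_p\eta^p$ for every $p$.

Under $\pi$, the projection therefore acts with probability $O(\eta^\infty)$, meaning $O(\eta^p)$ for every $p$. By Cauchy–Schwarz and (18),
$$\pi(P\varphi-\varphi)=O(\eta^\infty) \tag{19}$$
when $\varphi$ is a fixed polynomial or $\varphi=\hat\phi$. In particular,
$$B_\phi=\pi(\phi)+O(\eta^\infty),\qquad \pi(\ell')=O(\eta^\infty).$$

*Parity.* At $\lambda=0$, the derivative $\partial_\lambda^j\log f_i$ is $x_i^j$ times a function of $u_i$. So at $\lambda=0$, $\partial_\lambda^l(v^p\prod_if_i)$ is a sum of integrable terms, each equal to $\prod_ix_i^{j_i}$ times a function of the $u_i$, with $\sum_ij_i=p+l$. If $p+l$ is odd and less than $r$, then so is some $j_i$, and the integral vanishes.

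Likewise $g_i$, and hence $1/g_i$ and $\log g_i$, have no odd Taylor coefficient of order less than $r$. We draw two consequences.

- The coefficient of $\lambda^l$ in $\mathbb E_{\psi,\lambda}v^p$ vanishes when $p+l$ is odd and less than $r$.
- The function $s$ has no even Taylor coefficient of order less than $2m$.

*Moments.* Put $M_j=\eta^{-j/2}\pi(\lambda^j)$, which is bounded. Take $\varphi=\lambda^j$ in (19), expand in powers of $\eta v$ and $\lambda$, and divide by $\eta^{j/2+1}$. The term with indices $(p,l)$ is a bounded multiple of $\eta^{(p+l)/2-1}M_{j-p+l}$. Therefore
$$j\,h_\psi M_j=\binom j2\sigma_\psi^2M_{j-2}+\sum_{\substack{1\le p\le j,\ l\ge0\\ p+l\text{ even},\ 4\le p+l<r}}O(\eta)\,M_{j-p+l}+O(\eta^{r/2-1}), \tag{20}$$
where $h_\psi=-\ell''(\psi,0)$ and $\sigma_\psi^2=\mathbb E_{\psi,0}v^2$.

For even $j$, this gives $M_j=(j-1)!!\,\tau^{j/2}+O(e)$. The case $j=2$ is the claim about $B_{\lambda^2}$.

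For odd $j$, only odd moments appear in (20), and the first term on the right is absent when $j=1$. If all odd moments are $O(\eta^a)$, induction on $j$ shows that they are all $O(\eta^{\min(a+1,\,r/2-1)})$. Iterating from $a=0$ gives $M_j=O(\eta^{r/2-1})$. Thus $\pi(\lambda)=O(\eta^m)$, and $\pi(\lambda^j)=O(\eta^{m+1})$ for odd $j\ge3$.

*Conclusion.* Taylor's formula now gives
$$\pi(s)=s_1\,\pi(\lambda)+(r-2)!!\,(\tau\eta)^ms_{r-1}+O(e\,\eta^m).$$
Sum the coordinates and divide by $\sqrt N$. The left side becomes $\pi(\ell')=O(\eta^\infty)$, so
$$h\,\pi(\lambda)=(r-2)!!\,(\tau\eta)^m\,\frac{\partial_\lambda^r\ell(\hat\theta)}{(r-1)!}+O(e\,\eta^m).$$
Substituting back gives $\pi(s)=\eta^m(b+O(e))$. ∎

**Proof of Lemma A.1.** Take $\varepsilon_1\le\varepsilon_0$, and on $\mathcal G_k$ put $R_k^\phi=\hat\phi_{\eta_k,\psi_k}(\lambda_k)$. By (18),
$$\gamma_k|R_k^\phi|\le C\gamma_k/\eta_k=C\rho_k^2\le C|\delta_k|^2.$$
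Decrease $\varepsilon_1$ so that this is at most $|\delta_k|/2$, and so that $G^{-1}$, $\kappa$ and $\rho$ are Lipschitz functions of $D$ on the relevant ball.

Write $O^*(e)$ for a quantity bounded by $CW_k^Ce$ at regular steps, where $e$ is $\mathcal F_{k-1}$-measurable and bounded on $\mathcal G_{k-1}$. Multiply such a quantity by the indicator that the step is regular, and centre it conditionally. At regular steps, it then equals a predictable term $O(e)$ plus a noise of conditional variance $O(e^2)$. This accounts for the dependence between $I_k$ and $v_k$.

*Increments.* We have $D_k-D=O^*(\gamma_k)$ and $\kappa=O(|\delta|)$. We also have
$$\gamma_k\le\eta\rho^2\le\eta|\delta|^2,\qquad 0\le\gamma_k^{-1}-\gamma_{k-1}^{-1}\le1 .$$
Hence
$$\frac1{\eta_k}-\frac1\eta=\frac{\rho_k^2-\rho^2}{\gamma_k}+\rho^2\Big(\frac1{\gamma_k}-\frac1{\gamma_{k-1}}\Big)=O^*(|\delta|). \tag{21}$$
Multiplying by $\eta\eta_k$ gives first $\eta_k=O^*(\eta)$, and then $\eta_k-\eta=O^*(\eta^2|\delta|)$. With $\lambda^\circ=\lambda+\eta v_k^\lambda$, equation (2) yields
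$$\lambda_k-\lambda^\circ=-\eta\,\kappa^Tv_k^\psi+O^*(\eta^2|\delta|),\qquad \psi_k-\psi=O^*(\eta|\delta|). \tag{22}$$
Since $\mathbb E[v_k^\psi\mid\mathcal F_{k-1}]=O(\epsilon)$, this proves (6) and the statement on the variance.

*Proof of (7).* With $\hat\phi=\hat\phi_{\eta,\psi}$, write
$$R_k^\phi-R_{k-1}^\phi=[\hat\phi(\lambda^\circ)-\hat\phi(\lambda)]+[\hat\phi(\lambda_k)-\hat\phi(\lambda^\circ)]+[\hat\phi_{\eta_k,\psi_k}(\lambda_k)-\hat\phi(\lambda_k)].$$

- The first bracket is bounded by $CW_k$. By (17), it equals $B_\phi-\phi(\theta)$ plus a noise.
- By (18) and (22), the second is $-\eta\,\omega_{\eta,\psi}(\lambda)\,\kappa^Tv_k^\psi+O^*(\eta|\delta|)$. This is a noise plus a predictable $O(\epsilon|\delta|)$.
- By (18), (21) and (22), the third is $|\lambda_k|\,O^*(|\delta|)=O^*(\epsilon|\delta|)$.

This proves (7).

*Proof of (8).* Insert (7) into $\delta_k=(1-\gamma_k)\delta+\gamma_k(s(\theta)+\xi_k)$. This gives (8) up to the term
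$$\{\gamma_k-(1-\gamma_k)\gamma_{k-1}\}R^s_{k-1}=O(\gamma_k|\delta|^2),$$
which is absorbed in the remainder.

*Proof of (9).* By (2),
$$\tilde\psi_k-\tilde\psi=\gamma_kG_k^{-1}v_k^\psi+(\kappa_k-\kappa)\lambda .$$
Let $J_k^\lambda$ be the last column of $J_k$. Then $\kappa_k-\kappa=\gamma_kG^{-1}A^TJ_k^\lambda+O^*(\gamma_k|\delta|)$ and $G_k^{-1}-G^{-1}=O^*(\gamma_k)$. Hence
$$\tilde\psi_k-\tilde\psi=\gamma_k\big\{G^{-1}[\nabla_\psi\ell(\theta)+\lambda A^Ts(\theta)]+\xi_k+O(\epsilon|\delta|)\big\}.$$
By (1) and Taylor's formula, the square bracket equals
$$-H(\psi-\hat\psi)+\lambda^2q+O\big(\epsilon(|\psi-\hat\psi|+\lambda^2)\big).$$
Substituting $\psi-\hat\psi=\tilde\psi+O(\epsilon|\delta|)$ and $G^{-1}=\hat G^{-1}+O(\epsilon)$ gives (9). ∎

**Proof of Lemma A.3.** Consider the event that the run is not aborted and $\limsup|\theta_k-\hat\theta|\le\varepsilon'$. The sequence $(J_k-S(\theta_{k-1}))\mathbf 1_{\{\theta_{k-1}\in\mathcal V\}}$ is a noise. By (4), almost surely on this event and for all large $k$,
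$$|\theta_k-\hat\theta|+\|A_k-\hat A\|+|\delta_k|\le C\varepsilon'. \tag{23}$$

Suppose that (23) holds at time $k-1$ and that $\eta_{k-1}\ge\varepsilon^2/4$. By the Paley–Zygmund and Markov inequalities, with conditional probability at least $c_0>0$,
$$|v_k^\lambda|\ge\sigma/2\quad\text{and}\quad\|J_k\|\le M .$$
Here $c_0$ and $M$ do not depend on $\varepsilon'$, provided that it is small. When this happens, for large $k$ and small $\varepsilon'$,
$$\rho_k\le\rho_{k-1}+C\gamma_k\le3\sqrt{\gamma_k}/\varepsilon,\qquad |\kappa_k^Tv_k^\psi|\le\sigma/4 .$$
By (2), either the run is aborted or $|\lambda_k-\lambda_{k-1}|\ge\sigma\varepsilon^2/36$.

Choose $\varepsilon'$ such that $2\varepsilon'<\sigma\varepsilon^2/36$ and $C\varepsilon'<\varepsilon/2$. On the event considered, such jumps occur only finitely often. The conditional Borel–Cantelli lemma then shows that $\eta_k<\varepsilon^2/4$ eventually. With (23), this gives $\limsup\epsilon_k<\varepsilon$. ∎
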